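\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Pt}{\mathsf P_{\mathrm t}}
\newcommand{\Ps}{\mathsf P_{\mathrm s}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bg}{\bar\gamma}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Rates for Robust Transfer with\\ a Few Rounds of Local Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

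\begin{document}
\maketitle

\begin{abstract}
Transfer with side information combines a source model and a few target samples with numerical facts, such as distances or moments, about each target transition distribution. We determine how much such facts can help in the worst case, and which ones to ask for. Consider a finite Markov decision process with discount $\gamma\ge1/2$ and total-variation robustness radius $0\le R\le1/4$. Let $H=1/(1-\gamma)$ and $L=1/(1-\gamma+\gamma R)$, and suppose the shift is at most a known $d\ge1/L$. The learner has $n$ samples per state--action pair. In each of a fixed number $m$ of rounds, it may request an \emph{arbitrary} $b$-bit statistic of each pair's target distribution. When $b$ is at least logarithmic and the numbers of states and actions exceed a fixed polynomial in $n,b,L$, we prove that the minimax suboptimality gap is, up to logarithmic factors,
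\[
H\,\min\Bigl\{1,\sqrt{L/n}\Bigr\}\,\min\Bigl\{1,\sqrt{L/(n+b/d)}\Bigr\}^{m}.
\]
Thus a bit is worth about $1/d$ samples, whereas a round raises the exponent of the rate. One trimmed moment per round gives the rate $n^{-(m+1)/2}$, and no statistic of at most $nd$ bits gives a better exponent. Ordinary moments attain this rate when $R=0$, but not when $R>0$. For $m\ge1$ and $n\ge1/R$, their optimal rate is $n^{-1/2}$ if all pairs share the features and $n^{-1+2^{-m}}$ if each pair has its own.
\end{abstract}

\section{Introduction}

In transfer reinforcement learning (RL), an agent knows a source environment well and must act in a target environment from which it has few samples. Robust Markov decision processes (MDPs) \cite{Iye05,NE05} offer one response: plan against every kernel near the source. Under a large shift the set must be wide, and the resulting guarantee says little.

Awad, Ahmed, Wang and Atia \cite{AAWA26} proposed supplementing the samples with \emph{side information}. For each state--action pair, the learner is told a distance, a moment gap, or a density-ratio cap that relates the target to the source. It estimates the target under these constraints and plans robustly around the estimate. They prove consistency, a reduced Cram\'er--Rao bound under moment constraints, and an $n^{-1/2}$ bound on the suboptimality gap under a parametric assumption. Their experiments compare several forms of side information.

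The rate $n^{-1/2}$ is also available from samples alone \cite{AMK13,Shi23}. This leaves two questions at the center of the proposal. How much can side information help, if it may take any form? And which form is best?

We answer both for side information that is computed pair by pair and requested in a fixed number of rounds. All results concern finite MDPs with total-variation (TV) uncertainty sets, $\gamma\ge1/2$, $R\le1/4$, and a shift bound $d\ge1-\gamma+\gamma R$. Rates are worst-case and hold up to logarithmic factors. The upper bounds use statistics with at least logarithmically many bits, and the lower bounds need enough states and actions. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0pt]
\item We find the minimax gap over all such side information, jointly in the sample size, the message length, the shift, the discount and the robustness radius. With short messages, $m$ rounds turn the rate $n^{-1/2}$ into $n^{-(m+1)/2}$.
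\item We identify an optimal short message: the \emph{trimmed moment} of the current value estimate. This single number per round is as good as any message of up to $nd$ bits.
\item We show that adaptivity is essential for this gain. The best $b$-bit statistics fixed before seeing the data are worth about $b/d$ additional samples.
\item We find a price of robustness that is invisible with samples alone. Ordinary moments are optimal for $R=0$. For $R>0$ and $n\ge1/R$, any fixed number of shared features leaves the rate at $n^{-1/2}$, and $m\ge1$ pair-specific features give $n^{-1+2^{-m}}$.
\end{enumerate}

\section{Preliminaries and Problem Setup}

\head{Robust MDP.}
There are $S$ states, $A$ actions, a known reward $r\in[0,1]$, and a discount $\gamma<1$. We write $z=(s,a)$ and call the next-state distribution $\mathsf P^z$ a \emph{row}. For a measure $p$ on the state space $\cS$, let $pf=\sum_yp(y)f(y)$. The sup norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The robust value of a stationary, possibly randomized, policy in the target $\Pt$ is the unique solution of
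\[
V^\pi(s)=\sum_a\pi(a\mid s)\Bigl[r(z)+\gamma\min_{q\in\Delta(\cS):\ \|q-\Pt^z\|_{\rm TV}\le R}qV^\pi\Bigr]
\]
\cite{Iye05,NE05}. Let $V^*=\max_\pi V^\pi$ and $\Gap(\pi)=\|V^*-V^\pi\|$. The non-robust problem is $R=0$. Put
\[
H=\frac1{1-\gamma},\qquad \bg=\gamma(1-R),\qquad L=\frac1{1-\bg}.
\]
Then $L\le H$ and $RL\le1$.

\head{Problem setup.}
The learner knows a source kernel $\Ps$ and a number $d$ with $\|\Pt^z-\Ps^z\|_{\rm TV}\le d$ for all $z$. It first sees $n\ge1$ independent samples from every target row. Then there are $m\ge0$ rounds. In each round it chooses maps
\[
\Phi_z:\Delta(\cS)\to\{0,1\}^b,\qquad b\ge1,
\]
and is told $\Phi_z(\Pt^z)$ for every $z$. The maps may depend on $r$, $\Ps$, the samples, all earlier answers, and private randomness. Finally it outputs a stationary policy $\widehat\pi$.

We call this side information \emph{local}, because each answer depends on one target row. Some such restriction is needed, since an unrestricted adviser could announce an optimal policy. The TV and Wasserstein radii, density-ratio caps and moment gaps of \cite{AAWA26} are local statistics once rounded. Their parametric assumption is different in kind: it restricts the class of MDPs.

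\begin{assumption}\label{as}
Throughout, $\gamma\ge1/2$, $0\le R\le1/4$, and $1/L\le d\le1$.
\end{assumption}

The last condition describes a large shift. The source-optimal policy has gap $O(dLH)$ by the usual simulation argument, so $1/L$ is the scale at which that guarantee becomes trivial.

\section{Main Approach}

Our learner asks about the one quantity that its next Bellman update needs. It then uses samples only to estimate a correction, whose size shrinks from round to round.

\head{Trimmed Bellman equation.}
For $p\in\Delta(\cS)$, define the \emph{trimmed moment}
\[
\kappa(p,f)=\min_{w\in\mathcal W(p)}wf,\qquad \mathcal W(p)=\{w:\ 0\le w\le p,\ w\one=1-R\},
\]
and write $\kappa_z(f)=\kappa(\Pt^z,f)$. It discards the mass $R$ on which $f$ is largest. Given an ordering of $\cS$ and $x\in[0,S]$, the \emph{cutoff} $\chi_x$ takes the value $\min\{1,(x-i+1)^+\}$ at the $i$th state. If the ordering sorts $f$ increasingly, a minimizer is $w(y)=\chi_x(y)p(y)$, where $p\chi_x=1-R$.

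A distribution is within TV distance $R$ of $p$ exactly when it dominates an element of $\mathcal W(p)$. The robust backup is therefore $\kappa_z(V)+R\min V$. Let $W^*$ be the fixed point of the monotone $\bg$-contraction
\[
(\cT W)(s)=\max_a\,[r(z)+\gamma\kappa_z(W)],
\]
and define $W^\pi$ by averaging over $\pi$ instead of maximizing. These functions take values in $[0,L]$. Substitution shows that $V^\pi=W^\pi+\gamma RH\min W^\pi$, and likewise for $V^*$. Since $1+\gamma RH=H/L$,
\begin{equation}\label{eq:gap}
\frac HL\bigl(\min W^*-\min W^\pi\bigr)\le\Gap(\pi)\le\frac HL\|W^*-W^\pi\|.
\end{equation}

\head{Forms of side information.}
Let $\cG_{\rm any}=\inf\sup\E\,\Gap(\widehat\pi)$, with the infimum over learners and the supremum over all admissible $(r,\Ps,\Pt)$. We define three more minimax gaps by restricting each round to one number per pair, rounded to $b$ bits.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0pt]
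\item \textbf{Shared moments} ($\cG_{\rm shared}$). The learner picks one feature $\phi:\cS\to[0,1]$ and is told $\Pt^z\phi$. This is the type of feature used in \cite{AAWA26}.
\item \textbf{Pair-specific moments} ($\cG_{\rm pair}$). It picks $\phi_z:\cS\to[0,1]$ for each pair and is told $\Pt^z\phi_z$.
\item \textbf{Trimmed moments} ($\cG_{\rm trim}$). It picks one $\phi:\cS\to[0,1]$ and is told $\kappa_z(\phi)$. For $R=0$ these are shared moments.
\end{enumerate}

\subsection{Anchored Estimation}

One \emph{refinement} takes an upper estimate $U$ of $W^*$, an error bound $\tau>0$, reported values $\widetilde\kappa_z$ of $\kappa_z(U)$, and a fresh batch of $n'$ samples per pair with empirical rows $\widehat{\mathsf P}^z$. For $\delta\in(0,1)$, set
\[
\ell=\log(16S^3An'/\delta),\qquad \eta=\sqrt{L\ell/n'},\qquad \var_w(J)=\min_{t\in\mathbb R}w\bigl[(J-t)^2\bigr].
\]
For $J\in[0,\tau]^{\cS}$, we estimate $\kappa_z(U)-\kappa_z(U-J)$ from below by
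\[
\widehat D_z(J)=\kappa(\widehat{\mathsf P}^z,U)-\min_{w\in\mathcal W(\widehat{\mathsf P}^z)}\Bigl\{w(U-J)+\frac\eta\tau\var_w(J)\Bigr\}-\frac{C_0\eta\tau}L,
\]
where $C_0$ is an absolute constant. We solve
\begin{equation}\label{eq:fix}
J(s)=\clip_{[0,\tau]}\min_a\bigl\{U(s)-r(z)-\gamma\widetilde\kappa_z+\gamma\widehat D_z(J)\bigr\}
\end{equation}
and return $U'=U-J$ together with a policy $\pi$ attaining the minimum.

\head{Pipeline.}
Start from $U\equiv L$, whose trimmed moments are known, and refine once. In each round, request the trimmed moments of $U/L$ and refine again. If $b$ is large, spend the spare bits of the first round on additional target samples, encoded as corrections to samples from the source.

\section{Theoretical Analysis}

Let $\iota=\log(2SAHnb)$ and
\[
\eta_0=\min\Bigl\{1,\sqrt{\frac Ln}\Bigr\},\qquad \eta_b=\min\Bigl\{1,\sqrt{\frac L{n+b/d}}\Bigr\}.
\]
The positive constants $c,C$ are absolute, while $c_m,C_m$ depend only on $m$. They may change from line to line. All proofs are in Appendix~\ref{app}.

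\subsection{The Value of Arbitrary Local Side Information}

\begin{lemma}[Refinement]\label{lem:ref}
Suppose $U\in[0,L]^{\cS}$ satisfies $U\ge\cT U$ and $U-W^*\le\tau$, and that $\kappa_z(U)\le\widetilde\kappa_z\le\kappa_z(U)+\Delta$ for all $z$. If the batch is independent of these inputs and $\eta\le1/24$, then with probability at least $1-\delta$,
\[
U'\ge\cT U',\qquad W^*\le U'\le U,\qquad \|U'-W^\pi\|\le C\eta\tau+2L\Delta.
\]
\end{lemma}

The inequality $U\ge\cT U$ is preserved from one round to the next. It bounds the total variance of the correction along a trajectory, which gives the factor $\sqrt{L/n'}$ in place of $L/\sqrt{n'}$.

\begin{theorem}[Achievable gap]\label{thm:up}
For all $S,A$ and $b\ge C_m\iota$,
\[
\cG_{\rm any}\le C_m\iota^{2m+1}H\eta_0\eta_b^m,\qquad \cG_{\rm trim}\le C_m\iota^{2m+1}H\eta_0^{m+1}.
\]
\end{theorem}

\begin{theorem}[Limit of all local side information]\label{thm:low}
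If $\min\{S,A\}\ge C_m(n+b+L)^{11}$, then
\[
\cG_{\rm any}\ge c_mH\eta_0\eta_b^m.
\]
\end{theorem}

Theorem~\ref{thm:low} assumes no linearity, convexity or continuity of the statistics. For $b\le nd$ we have $\eta_b\ge\eta_0/\sqrt2$, so a trimmed moment of logarithmic length matches every message of up to $nd$ bits. With $b\asymp\iota$, a small gap $\epsilon$ costs about
\[
n=L\,(H/\epsilon)^{2/(m+1)}
\]
samples per pair. For $m=0$ this is the known rate $LH^2/\epsilon^2$ \cite{Shi23}. One round reduces it to $LH/\epsilon$.

The hard instance has $m+1$ layers of decisions. In each layer a hidden set of nodes has slightly higher value, and this set determines which question about the next layer is informative. The relevant row is concealed among many actions, so a question asked too early reveals almost nothing.

\begin{corollary}[Side information fixed in advance]\label{cor}
Let $\cG_{\rm fixed}$ be the minimax gap when there is one round and its maps are chosen before the samples are seen. They may still depend on $r$, $\Ps$ and private randomness. Then $\cG_{\rm fixed}\le C\iota^2H\eta_b$. If $\min\{S,A\}\ge C(n+b+L)^{11}$, then $\cG_{\rm fixed}\ge cH\eta_b$.
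\end{corollary}

In particular, a short list of distances, caps and moments selected in advance cannot improve the worst-case exponent in $n$. It may still help on particular MDPs.

\subsection{Ordinary Moments and the Price of Robustness}

For $R=0$, shared moments already attain the optimal rate for short messages. The next theorem shows that this fails for every $R>0$.

\begin{theorem}[Ordinary moments in the robust problem]\label{thm:mom}
Let $R>0$, $n\ge1/R$ and $m\ge1$. Then
\begin{align*}
c_mHL\sqrt{R/n}&\le\cG_{\rm shared}\le C_m\iota\,HL\sqrt{R/n},\\
c_mHL\frac{(nR)^{2^{-m}}}n&\le\cG_{\rm pair}\le C_m\iota\,HL\frac{(nR)^{2^{-m}}}n.
\end{align*}
The upper bounds hold for all $S,A$ and $b\ge C_m\iota$. The lower bounds hold for $\min\{S,A\}\ge C_m$, even if the moments are reported as exact real numbers.
\end{theorem}

When $R\ge1-\gamma$ we have $L\asymp1/R$. The first rate is then $H\sqrt{L/n}$, the same as with no side information. The obstacle is the quantile at which the adversary trims. It differs between pairs, so a few shared features cannot follow it. Pair-specific features can search for it, but each round only reduces the error in its level from $u$ to $\sqrt{u/n}$. This gives the exponents $1/2,3/4,7/8,\dots$. Table~\ref{tab} collects the rates.

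\begin{table}[ht]
\centering
\caption{Minimax rates in $n$, up to logarithms, for fixed $\gamma,R,d$ and $m\ge1$, with $b\asymp\iota$ and polynomially large $S,A$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Side information & $R=0$ & $R>0$\\
\midrule
None, or fixed in advance & $n^{-1/2}$ & $n^{-1/2}$\\
Shared moments & $n^{-(m+1)/2}$ & $n^{-1/2}$\\
Pair-specific moments & $n^{-(m+1)/2}$ & $n^{-1+2^{-m}}$\\
Trimmed moments & $n^{-(m+1)/2}$ & $n^{-(m+1)/2}$\\
Arbitrary local statistics & $n^{-(m+1)/2}$ & $n^{-(m+1)/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\head{Robust RL and transfer.}
Without side information, the minimax rates are due to \cite{AMK13,Sid18,AKY20,Li20} for $R=0$ and to Shi et al.\ \cite{Shi23} for TV sets. The latter show that TV robustness costs no additional samples. Theorem~\ref{thm:mom} shows that this conclusion changes once moments are available. Feng, Yin and Yang \cite{FYY19} use a known distance to the source to eliminate actions. Lyu, Jiang and Cheung \cite{LJC25} study a source of unknown accuracy. Our objective and the idea of pairwise side information come from \cite{AAWA26}.

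\head{Correcting a model with exact expectations.}
The closest algorithms are those of Rakhsha et al.\ \cite{RWGF22,RKGF24}. They query next-state expectations of successive value estimates and converge geometrically when the approximate model is accurate enough. Jin et al.\ \cite{JKSW25} solve non-robust MDPs with $\widetilde O(\alpha H)$ such queries and $\widetilde O(\alpha^{-2})$ samples per pair, for $1-\gamma\le\alpha<1$. A gain of $n^{-1/2}$ per round also appears in distributed estimation \cite{SSZ14,JLY19}. Our upper bound follows this principle. What we add is the sharp dependence on the parameters, a converse for arbitrary local statistics, and the rates under robustness. Lemma~\ref{lem:ref} combines total-variance bounds \cite{AMK13}, monotone variance reduction \cite{Sid18}, the absorbing-state argument \cite{AKY20}, and a monotone variance penalty in the spirit of \cite{ZJD21}.

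\head{Communication and quantile search.}
The layers in Theorem~\ref{thm:low} are modeled on pointer chasing \cite{NW93}. Planted structure under short broadcasts is studied in \cite{CG19}. Our moment bound for a short message is related to the hypercontractive method of \cite{GKKRW07}. The exponent $3/4$ is that of Bahadur's quantile remainder \cite{Bah66}, and the square-root recursion is that of interpolation search \cite{PIA78}. Theorem~\ref{thm:mom} proves that, in our problem, no choice of exact linear queries improves on this recursion.

\section{Conclusion}

For large shifts and a fixed number of rounds, the best local side information gives a worst-case gap of $H\eta_0\eta_b^m$ up to logarithms, provided messages have at least logarithmic length and the MDP may be polynomially large. Longer messages act like additional samples, while additional rounds change the exponent. Trimmed moments realize this gain under TV robustness, and ordinary moments do not. We have not determined the rates for $d<1/L$ or for other uncertainty sets, and our bounds concern information rather than running time.

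\appendix
\section{Proofs}\label{app}

We use Bernstein's inequality in the following form. If $f$ has range at most $B$ and $\widehat P$ is the empirical law of $n'$ samples from $P$, then
\[
|(\widehat P-P)f|\le\sqrt{2\ell\Var_P(f)/n'}+B\ell/n'
\]
with probability at least $1-2e^{-\ell}$.

In the lower bounds we average over a prior on instances, so we may fix the learner's private randomness. Unused states are absorbing with reward one. Unused actions copy a known action, or have the known row of score zero in Appendix~\ref{app:mom}.

\subsection{Proof of Lemma~\ref{lem:ref}}

Put $\lambda=\eta/\tau$ and $\varrho=\eta\tau/L$. Since $R\le1/L$ and $\ell/n'=\eta^2/L$, each of $\lambda R\tau^2$, $\ell/(\lambda n')$ and $\tau\ell/n'$ is at most $\varrho$. Define
\[
D_z(J)=\kappa_z(U)-\kappa_z(U-J),\qquad v_z(J)=\Var_{\Pt^z}(J),\qquad \xi_z=U(s)-r(z)-\gamma\kappa_z(U).
\]
We have $\xi_z\ge0$, and $0\le D_z(J)\le\Pt^zJ$ for $J\ge0$.

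\head{Contraction.}
For fixed $w$ of mass $1-R$, the gradient of $J\mapsto wJ-\lambda\var_w(J)$ has entries
\[
w(y)\bigl[1-2\lambda\bigl(J(y)-wJ/(1-R)\bigr)\bigr].
\]
On $[0,\tau]^{\cS}$ these are nonnegative and sum to $1-R$. Hence $\widehat D_z$ is $(1-R)$-Lipschitz, and the right side of \eqref{eq:fix} is a $\bg$-contraction of this box.

\head{Concentration for a fixed $J$.}
Write $P=\Pt^z$, $\widehat P=\widehat{\mathsf P}^z$ and $v=v_z(J)$. The interval $0\le t\le1$ splits into at most $S^2$ pieces, on each of which one ordering sorts $U-tJ$. On a piece, the derivatives of $\kappa(P,U-tJ)$ and $\kappa(\widehat P,U-tJ)$ are $-P(\chi J)$ and $-\widehat P(\widehat\chi J)$. Here $\chi,\widehat\chi$ are cutoffs in that ordering, with $P\chi=\widehat P\widehat\chi=1-R$. The function $\widehat\chi-\chi$ has one sign, so
\[
|\widehat P(\widehat\chi J)-P(\chi J)|\le|(\widehat P-P)(\chi J)|+\tau|(\widehat P-P)\chi|.
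\]
The cutoff $\chi$ is not random, $\Var_P(\chi)\le R$, and $\Var_P(\chi J)\le2v+2R\tau^2$. Apply Bernstein's inequality on every piece and integrate over $t$:
\[
|\kappa(\widehat P,U)-\kappa(\widehat P,U-J)-D_z(J)|
\le C\sqrt{\frac{\ell(v+R\tau^2)}{n'}}+\frac{C\tau\ell}{n'}\le\frac{\lambda v}2+C\varrho.
\]
Bernstein's inequality for $J$ and $(J-PJ)^2$ also gives
\[
v/2-C\tau^2\ell/n'\le\Var_{\widehat P}(J)\le2v+C\tau^2\ell/n'.
\]
Moreover $\Var_{\widehat P}(J)-R\tau^2\le\var_w(J)\le\Var_{\widehat P}(J)$ for all $w\in\mathcal W(\widehat P)$. Therefore, with probability at least $1-8S^2e^{-\ell}$,
\begin{equation}\label{eq:conc}
D_z(J)-3\lambda v_z(J)-C\varrho\le\widehat D_z(J)+C_0\varrho\le D_z(J)+C\varrho,
\end{equation}
where $C$ does not depend on $C_0$.

\head{Concentration at the solution.}
From now on $J$ solves \eqref{eq:fix}. Let $J^{s,u}$ be the solution when the equation at $s$ is replaced by $J(s)=u$. It is independent of the samples at $s$. Contraction gives $J=J^{s,J(s)}$ and $\|J^{s,u}-J^{s,u'}\|\le|u-u'|$.

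With probability at least $1-\delta$, inequality \eqref{eq:conc} holds for $J^{s,u}$ at every $z=(s,a)$ and every $u\in\{0,\tau/n',\dots,\tau\}$. The functions $D_z$, $\widehat D_z$ and $\lambda v_z$ are $1$-Lipschitz, and $\tau/n'\le\varrho$. Thus \eqref{eq:conc} holds for $J$ with a larger absolute constant, which we take as $C_0$:
\begin{equation}\label{eq:sand}
D_z(J)-3\lambda v_z(J)-2C_0\varrho\le\widehat D_z(J)\le D_z(J).
\end{equation}

\head{The new upper estimate.}
By \eqref{eq:sand}, the unclipped minimum in \eqref{eq:fix} is at most
\[
\min_a\,[\xi_z+\gamma D_z(J)]=(U-\cT U')(s),
\]
which is nonnegative. Hence $J\le U-\cT U'$, that is, $U'\ge\cT U'$. Monotonicity gives $\cT U'\ge W^*$. The unclipped minimum is therefore at most $\tau$, so $J(s)$ is at least this minimum. The left side of \eqref{eq:sand} now gives, at $z=(s,\pi(s))$,
\begin{equation}\label{eq:res}
U'(s)\le r(z)+\gamma\kappa_z(U')+3\lambda\gamma v_z(J)+2C_0\varrho+\Delta.
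\end{equation}

\head{The policy.}
Restrict $\xi$, $v=v(J)$ and $P=\Pt$ to the actions of $\pi$. Let $Q$ be the matrix whose rows attain $\kappa_z(W^\pi)$. Then $G=(I-\gamma Q)^{-1}$ is nonnegative and $G\one=L\one$. Put $E=U'-W^\pi\ge0$ and $Z=U-W^\pi=J+E$. Since $\kappa(U')\le QU'$, inequality \eqref{eq:res} yields
\begin{equation}\label{eq:E}
E\le3\lambda\,G(\gamma v)+L(2C_0\varrho+\Delta).
\end{equation}
We have $v(s)\le Q_s[(J-J(s))^2]+R\tau^2$. Also $J\le\xi+\gamma PJ\le\xi+\gamma QJ+R\tau$. Expanding the square gives
\[
\gamma v\le-(I-\gamma Q)J^2+2J(J-\gamma QJ)+R\tau^2\le-(I-\gamma Q)J^2+2\tau\xi+3R\tau^2.
\]
If $w$ attains $\kappa_z(U)$, then $wW^\pi\ge Q_sW^\pi$ and $wZ\ge Q_sZ-R\|Z\|$. It follows that $\xi\le(I-\gamma Q)Z+R\|Z\|$, and so $G\xi\le2\|Z\|$. Thus
\[
G(\gamma v)\le4\tau\|Z\|+3\tau^2\le7\tau^2+4\tau\|E\|.
\]
Substituting in \eqref{eq:E} gives $\|E\|\le(21+2C_0)\eta\tau+12\eta\|E\|+L\Delta$. The lemma follows from $\eta\le1/24$.\qed

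\subsection{Proof of Theorem~\ref{thm:up}}

Take $\delta=(n+bL)^{-(m+1)}$. Then $\ell\le C_m\iota$ in every refinement below. Since the gap never exceeds $H$, failure events contribute at most $C_mH\delta$ to its expectation, which is within the claimed bounds.

\head{Trimmed moments.}
Split the samples into $m+1$ batches. We maintain $U\ge\cT U$ and a policy with $U-W^\pi\le\tau$. Initially $U\equiv L$, $\tau=L$, and $\kappa_z(U)=(1-R)L$ is known. If a batch is empty or has $\eta>1/24$, leave $U$ and $\pi$ unchanged. In either case, one stage replaces $\tau$ by at most
\begin{equation}\label{eq:rec}
C\min\{1,\eta\}\tau+2L\Delta.
\end{equation}
Reporting $\kappa_z(U/L)$ with half of the bits gives $\Delta\le CL2^{-b/2}\le\delta$, because $b\ge C_m\iota$. Every stage has $\min\{1,\eta\}\le C_m\sqrt\iota\,\eta_0$. There are $m+1$ stages, so \eqref{eq:gap} proves the bound on $\cG_{\rm trim}$.

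\head{Converting bits to samples.}
Let $C_m'$ be a large constant. If $b<C_m'\iota^2$, then $b/d\le C_m'\iota^2L$. Hence $\eta_0\le C_m\iota\eta_b$, and the preceding learner suffices.

Otherwise let $n_1=\lfloor b/(C_m'd\iota)\rfloor$. For each $z$, the learner draws $n_1$ states from $\Ps^z$, together with auxiliary uniform variables, and builds them into the first map $\Phi_z$. The map keeps a drawn state $y$ with probability $\min\{1,\Pt^z(y)/\Ps^z(y)\}$. Otherwise it replaces $y$ by a draw from the normalized positive part of $\Pt^z-\Ps^z$. The results are independent samples from $\Pt^z$, and each is a replacement with probability at most $d$.

With probability at least $1-\delta$, every row has at most $2n_1d+C_m\iota$ replacements. Each takes $O(\iota)$ bits to describe, so the list fits in the other half of the message. Distribute these samples among the last $m$ batches. Each of those stages now has $\min\{1,\eta\}\le C_m\iota\eta_b$. Applying \eqref{eq:rec} and \eqref{eq:gap} completes the proof.\qed

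\subsection{Proof of Theorem~\ref{thm:low}}

\head{Reduction to an ordinary MDP.}
Consider a non-robust MDP with discount $\bg\ge3/8$ and a distinguished state $s_*$. Replace its rewards by $(1+r)/2$. Add a state $o$ with reward zero, which moves to $s_*$ with probability $1/L$ and otherwise stays. Add an absorbing state $\top$ with reward one. Finally, replace each row $P^z$ by $(1-R)P^z+R\delta_\top$.

Trimming removes the added mass at $\top$. Thus $W^\pi$ is the ordinary value, with discount $\bg$, before this last replacement. All original states have value at least $L/2$, while
\[
W^\pi(o)=\frac{\bg}{1+\bg}W^\pi(s_*)\le L/2.
\]
By \eqref{eq:gap}, the robust gap is at least $H/(8L)$ times the loss at $s_*$ in the original MDP. It suffices to make this loss at least $c_mL\eta_0\eta_b^m$ with constant probability. We give the learner samples of the original rows, from which it can simulate samples of the new ones.

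\head{The instance.}
Let $K=\lceil2dL\rceil$, so $2\le K\le3dL$. Let $A_0=\lceil C_m''(n+b+L)^{11}\rceil$ for a large constant $C_m''$. For $1\le j\le m+1$, set
\[
I_j=1+nd+(j-1)b,\qquad \theta_j^2=2^{-10}\min\{1,K/I_j\},
\]
\[
k_j=\lceil256\,\theta_j^{-2}\log A_0\rceil,\qquad N_j=Kk_j.
\]
Then $\theta_1\ge c\eta_0$ and $\theta_j\ge c_m\eta_b$. Also $N:=\max_jN_j\le C_m(n+b+L)\log A_0$.

Layer $j-1$ has $N_j$ \emph{nodes}. Its \emph{key} $Y_{j-1}$ is a uniformly random set of $k_j$ of them, and the keys are independent. Layer $m+1$ consists of $s_*$, with $Y_{m+1}=\{s_*\}$. Nodes in layer $0$ are absorbing with reward $\one_{Y_0}$, so the learner knows $Y_0$.

A node in layer $j\ge1$ has its own \emph{offer states}: one for each node $y$ of layer $j-1$, and an empty one. Each action at the node has a vector $X\in[-1,1]^{N_j}$. It leads to offer $y$ with probability $d(1+X_y)/(2N_j)$, and to the empty offer otherwise. At offer $y$, the agent chooses between moving to $y$ and returning to the node. The empty offer returns to the node.

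Each such node has one known action, with $X\equiv\theta_j/8$, and $A_0$ random actions, with $X\in\{\pm1\}^{N_j}$. The source row of a random action has $X=0$, so the shift is at most $d/2$. All other rows agree with the source. There are $O((m+1)N^2)$ states, which fits the size assumption.

Let $\mu$ be uniform on $\{\pm1\}^{N_j}$. For a set $Y$, let $\mu_Y$ be the product law with means $\theta_j(\one_Y(y)-1/K)$. When $Y$ has size $k_j$, let $\Sigma_j$ be a mode of $\sum_{y\in Y}X_y$ under $\mu_Y$, and let $\mu_Y'$ be $\mu_Y$ conditioned on this value. A binomial mode is within one of the mean and has probability at least $1/(k_j+1)$. Hence
\begin{equation}\label{eq:mode}
\Sigma_j\ge k_j\theta_j/2-2\ge k_j\theta_j/4,\qquad \mu_Y'\le(k_j+1)\mu_Y.
\end{equation}
At each node of $Y_j$, one uniformly chosen random action is \emph{planted}: its vector has law $\mu'_{Y_{j-1}}$. All other random actions have law $\mu$. These draws are independent given the keys.

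\head{Values.}
An action offers a node of $Y_{j-1}$ with probability
\[
t=\frac d{2K}\Bigl(1+\frac1{k_j}\sum_{y\in Y_{j-1}}X_y\Bigr)\le\frac1{2L}.
\]
Denote this probability by $t_j^0$ for the known action and by $t_j^1$ for a planted one. Both are deterministic, and $t_j^1-t_j^0\ge\theta_j/(48L)$. By Hoeffding's inequality, an unplanted action exceeds $t_j^0$ with probability at most $\exp(-k_j\theta_j^2/128)\le A_0^{-2}$. Thus the event $\mathcal E$ that none does has probability at least $1-(m+1)N/A_0$.

Put $h(t)=\bg^2t/(1-\bg^2+\bg^2t)$. On $[0,1/(2L)]$ we have $h'\ge L/50$. Starting from $B_0=0$ and $\epsilon_0=L$, define
\[
B_j=B_{j-1}+\epsilon_{j-1}h(t_j^0),\qquad \epsilon_j=\epsilon_{j-1}\bigl[h(t_j^1)-h(t_j^0)\bigr]\ge c\,\theta_j\epsilon_{j-1}.
\]
Then $B_j+\epsilon_j\le L$. Give all nodes and offers in layer $j\ge1$ the reward $B_{j-1}/L$.

On $\mathcal E$, the optimal node values in layer $j$ are $B_j+\epsilon_j\one_{Y_j}$. To see this by induction, subtract $B_{j-1}$ from the values. A node using hit probability $t$ and treating offers optimally has excess value $v$ satisfying
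\[
v=\bg^2\bigl[t\max\{v,\epsilon_{j-1}\}+(1-t)\max\{v,0\}\bigr],
\]
whose solution is $\epsilon_{j-1}h(t)$. The same equation bounds the value of a randomized policy, with $t$ its average hit probability. Consequently, on $\mathcal E$, a policy that gives the planted action at $s_*$ probability at most $1/2$ loses at least
\begin{equation}\label{eq:loss}
c\,\theta_{m+1}\epsilon_m\ge c_mL\eta_0\eta_b^m.
\end{equation}
It remains to show that the learner cannot find this action.

\head{A comparison process.}
Regard the samples as the messages of round $0$. Messages from known rows can be simulated by the learner, so we ignore them. Given $Y_0$, the likelihood of a transcript is a product of one factor for each random row, because each map is determined by earlier rounds. Let $f_z^i(X)$ be the factor of row $z$ through round $i$, normalized to be a density with respect to $\mu$.

Let $\mathbb P$ be the true joint law of the keys and the transcript. Define $\mathbb Q$ by drawing the keys in the same way and then generating each round, independently across nodes, as follows. In rounds $i<j$, a node of layer $j$ draws its messages from the conditional law, given the past, of a node with no planted action. From round $j$ onward it uses the true conditional law given the keys and the past. If that law is undefined, it continues to use the unplanted one. Multiplying the conditional probabilities gives
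\begin{equation}\label{eq:lr}
\frac{d\mathbb P}{d\mathbb Q}=\prod_{j=1}^{m+1}\prod_{s\in Y_j}\overline\Lambda_s,\qquad
\overline\Lambda_s=\frac1{A_0}\sum_a\Lambda_{s,a},\qquad
\Lambda_z=\int f_z^{j-1}\,d\mu'_{Y_{j-1}},
\end{equation}
where the sum is over the random actions. For a row $z$ in layer $j$, the process $\mathbb Q$ has three properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \emph{The density $f_z^{j-1}$ is independent of $Y_{j-1}$.} For $j=1$, it is a function of samples drawn from the unplanted law. For $j\ge2$, the key $Y_{j-1}$ is first used in round $j-1$, by layer $j-1$. The density depends only on earlier rounds, on $Y_0$, and on the message of $z$ in that round.
\item \emph{$\E_{\mathbb Q}\|f_z^{j-1}\|\le e^{I_j}$.} A message $\omega$ multiplies the density by $p(\omega\mid X)/\overline p(\omega)$, where $\overline p$ is its conditional law under $\mathbb Q$. The conditional mean of the maximum of this ratio is at most $\sum_\omega\max_Xp(\omega\mid X)$. This sum is at most $(1+d)^n$ for the samples and $2^b$ for each later round.
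\item \emph{$\E_{\mathbb Q}\Lambda_z=1$, and $\E_{\mathbb Q}\Lambda_z\Lambda_{z'}=1$ for distinct rows of one node.} Given the keys, $\int f_z^i\,d\mu'_{Y_{j-1}}$ is a martingale for $i<j$. Its increments for distinct rows are conditionally independent.
\end{enumerate}

\head{Second moment.}
Drop the index $j$, and fix $f=f_z^{j-1}$. Suppose first that $Y$ contains each node independently with probability $p=1/K$. Then, for independent $X,X'\sim\mu$,
\[
\E_Y\Bigl(\int f\,d\mu_Y\Bigr)^2=\E[f(X)f(X')\Gamma],\qquad \Gamma=\prod_y\bigl(1+\theta^2p(1-p)X_yX'_y\bigr).
\]
Let $q=2I$. Jensen's inequality under the density $f(X)f(X')$ bounds this by $\|f\|^{2/q}(\E\Gamma^q)^{1/q}$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
\[
(\E\Gamma^q)^{1/q}\le\exp\bigl(q\theta^4p^2Kk/2\bigr)=\exp\Bigl(\frac{I\theta^2}K\cdot\theta^2k\Bigr)\le\sqrt{A_0}.
\]
The set $Y$ has size exactly $k$ with probability at least $1/(N+1)$, and is then uniform. By (ii) and Jensen's inequality, $\E_{\mathbb Q}\|f\|^{1/I}\le e$. Together with (i) and \eqref{eq:mode}, this proves
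\[
\E_{\mathbb Q}\Lambda_z^2\le e(N+1)^3\sqrt{A_0}=:\alpha^2A_0.
\]

\head{The planted action stays hidden.}
By (iii), $\E_{\mathbb Q}|\overline\Lambda_s-1|\le\alpha$. For nonnegative numbers, $1-\prod x_i\le\sum(1-x_i)^+$. Hence \eqref{eq:lr} gives
\[
\|\mathbb P-\mathbb Q\|_{\rm TV}\le(m+1)N\alpha.
\]
Under $\mathbb P$, given all keys and the transcript, action $a$ is the planted one at $s_*$ with probability $\Lambda_{s_*,a}/(A_0\overline\Lambda_{s_*})$. We have $\mathbb Q(\overline\Lambda_{s_*}<1/2)\le2\alpha$ and
\[
\E_{\mathbb Q}\max_a\Lambda_{s_*,a}\le\Bigl(\sum_a\E_{\mathbb Q}\Lambda_{s_*,a}^2\Bigr)^{1/2}\le\alpha A_0.
\]
Any guess of the planted action therefore succeeds with probability at most $((m+1)N+4)\alpha$. This is at most $C_mN^{5/2}A_0^{-1/4}$.

For large $C_m''$, both this probability and that of $\mathcal E^c$ are below $1/4$. At most one action has probability above $1/2$ under $\widehat\pi$. Thus the loss \eqref{eq:loss} occurs with probability at least $1/2$.\qed

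\subsection{Proof of Corollary~\ref{cor}}

The conversion of bits to samples in the proof of Theorem~\ref{thm:up} does not use the data. Apply it when $b\ge C\iota^2$, and then perform one refinement from $U\equiv L$ with all available samples. This gives the upper bound.

For the lower bound, use the proof of Theorem~\ref{thm:low} with $m=1$. Make round $0$ empty and deliver the samples together with the messages of round $1$. This is legitimate because the maps do not depend on the samples. Properties (i)--(iii) hold with $I_1=1$ and $I_2=1+nd+b$. Then $\theta_1=2^{-5}$ and $\theta_2\ge c\eta_b$, so the loss is at least $cL\eta_b$.\qed

\subsection{Proof of Theorem~\ref{thm:mom}}\label{app:mom}

Let $u_j=(nR)^{2^{-j-1}}/n$. Then
\[
u_0=\sqrt{R/n},\qquad u_j=\sqrt{u_{j-1}/n},\qquad R\ge u_0\ge u_1\ge\dots\ge1/n.
\]
The two claimed rates are $HLu_0$ and $HLu_{m-1}$.

\subsubsection{Upper bounds}

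Use three batches and failure probability $1/n$. The first batch gives, by one refinement, an estimate $U$ with $\tau\le C\sqrt\iota\,\eta_0L$. Suppose that the second batch and the moments determine every $\kappa_z(U)$ to within $C_m\iota Lu$, where $u\ge1/n$. Add this error bound to the estimates and refine with the third batch. By \eqref{eq:rec} and \eqref{eq:gap}, the gap is at most
\[
C_m\iota H(L/n+Lu)\le C_m\iota HLu.
\]

Fix $z$ and order the states by decreasing $U$. Let $F(x)=\Pt^z\chi_x$, let $\widehat F$ be its empirical version from the second batch, and choose $x^*$ with $F(x^*)=R$. Apply Bernstein's inequality to all intervals of the ordering. For $x\ge x'$, the function $\chi_x-\chi_{x'}$ is a sum of at most three interval indicators with coefficients in $[0,1]$. Hence, with the required probability, all $z,x,x'$ satisfy
\[
|(\widehat F-F)(x)-(\widehat F-F)(x')|\le\psi(|F(x)-F(x')|),\qquad \psi(t)=C\bigl(\sqrt{t\iota/n}+\iota/n\bigr).
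\]

\head{Shared moments.}
Request $\Pt^zU/L$ and use the identity
\[
\kappa_z(U)=\Pt^zU-\int_0^L\min\{R,\Pt^z(U>t)\}\,dt.
\]
For $x\le x^*$ we have $|\widehat F(x)-F(x)|\le\psi(R)$. For $x>x^*$ we have $\widehat F(x)\ge R-\psi(R)$. The empirical version of the integral therefore has error at most $L\psi(R)\le C\iota Lu_0$. Rounding adds at most $L/n$.

\head{Pair-specific moments.}
Start from $x_{-1}=0$, where $F=0$ is known. Given a report $\widetilde F$ of $F(x_{j-1})$ with error at most $1/n$, choose $x_j$ to minimize
\[
|\widetilde F+\widehat F(x)-\widehat F(x_{j-1})-R|.
\]
Put $e_j=|F(x_j)-R|$, so $e_{-1}=R$. Comparing $x_j$ with $x^*$ gives
\[
e_j\le\psi(e_{j-1})+\psi(e_{j-1}+e_j)+2/n.
\]
Thus $e_j\le C\psi(e_{j-1})$, and $e_j\le C_m\iota u_j$ by induction. Use the first $m-1$ rounds to request $F(x_0),\dots,F(x_{m-2})$. In the last round use the feature $(1-\chi_{x_{m-1}})U/L$. Since $\kappa_z(U)=\Pt^z[(1-\chi_{x^*})U]$, the resulting error is at most $L(e_{m-1}+1/n)$.

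\subsubsection{Two lemmas for the lower bounds}

\begin{lemma}\label{lem:shift}
Let $g$ be a standard Gaussian vector. In experiment $0$, the $t$th of finitely many answers is $\langle q_t,g\rangle+\alpha_t$. In experiment $1$ it is $\langle q_t,g\rangle+\alpha_t+\beta_t$. Here $q_t,\alpha_t,\beta_t$ are functions of earlier answers. Let $\mathcal B$ be the event that no $h$ with $|h|\le\epsilon$ solves $\langle q_t,h\rangle=\beta_t$ for all $t$. The two transcript laws are within $\epsilon+\mathbb P_0(\mathcal B)$ in total variation.
\end{lemma}

\begin{proof}
Stop before the first answer at which the equations so far have no such solution. Until then, let $h_t$ be their minimum-norm solution. Let $q_t^\perp$ be the component of $q_t$ orthogonal to the earlier queries, and note that $h_t-h_{t-1}$ is a multiple of $q_t^\perp$. Given the past, the two answers are Gaussian with variance $|q_t^\perp|^2$, and their means differ by
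\[
\beta_t-\langle q_t,h_{t-1}\rangle=\langle q_t^\perp,h_t-h_{t-1}\rangle.
\]
Their relative entropy is $|h_t-h_{t-1}|^2/2$, including when $q_t^\perp=0$. The increments are orthogonal, so the stopped transcripts have relative entropy at most $\epsilon^2/2$. Apply Pinsker's inequality and add the probability of stopping in experiment $0$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $E\subseteq\mathbb R^K$ be a subspace of dimension at most $m$. For all but $8m+1$ \emph{exceptional} indices $i$, there is a linear map $(\alpha,\alpha')\mapsto h\in E^\perp$ of norm at most $5$ such that $h_i=\alpha$ and $\sum_{l>i}h_l=\alpha'$.
\end{lemma}

\begin{proof}
Use the coordinates $\widetilde h_i=\sum_{l>i}h_l$ for $0\le i<K$, so that $|h|\le2|\widetilde h|$. Let $\Pi$ be the orthogonal projection onto the image of $E^\perp$ in these coordinates. The trace of $I-\Pi$ is at most $m$, so at most $4m$ of its diagonal entries exceed $1/4$. Call $i$ exceptional if $i=K$, or if entry $i-1$ or $i$ exceeds $1/4$.

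For any other $i$, the block $\Pi_0$ of $\Pi$ on $\{i-1,i\}$ satisfies $\Pi_0\succeq I/2$. Let $v=(\alpha+\alpha',\alpha')$, extend $\Pi_0^{-1}v$ by zeros, and apply $\Pi$. The resulting $\widetilde h$ equals $v$ on these two coordinates, and $|\widetilde h|^2\le2|v|^2$. Hence $|h|^2\le24(\alpha^2+\alpha'^2)$.
\end{proof}

\subsubsection{Lower bounds}

\head{A common construction.}
Take a state $o$ with reward zero and absorbing states $1,\dots,N+2$, whose rewards decrease in equal steps from $1$ to $1/2$. An action at $o$ is described by a nondecreasing vector $x\in[-R/8,R/8]^N$ and a number $|\nu|\le R/8$. The probability $F_i$ of moving to $\{1,\dots,i\}$ is
\[
F_i=R+x_i\quad(i\le N),\qquad F_{N+1}=\frac{3R}2+\nu,\qquad F_{N+2}=R+p,
\]
where $p=(1-R)/L\ge3R/4$. The remaining mass stays at $o$. States $1$, $N+1$ and $N+2$ each receive mass at least $R/8$.

When $W(o)\le L/2$, the trimmed moment of the value is
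\[
(1-R-p)W(o)+\frac{pL}2+\frac L{2(N+1)}\Bigl(\frac R2+\nu+\sum_ix_i^+\Bigr).
\]
Solving the resulting Bellman equation gives $W^\pi(o)\le\bg L/(1+\bg)\le L/2$. So the formula applies, and $o$ has the smallest value. Call $\nu+\sum_ix_i^+$ the \emph{score} of an action. Since $1-\gamma(1-R-p)\le2/L$, inequality \eqref{eq:gap} gives
\begin{equation}\label{eq:score}
\Gap(\pi)\ge\frac{HL}{8(N+1)}\bigl(\text{best score}-\text{mean score under }\pi\bigr).
\end{equation}
Every moment of a row is an affine function of $(x,\nu)$. For a shared feature, the coefficients are the same for all actions.

Our priors use independent standard Gaussians and a large constant $M$. Below, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ with $m$ fixed, uniformly in $n,R,\gamma,d$. Call a draw \emph{typical} if every Gaussian is at most $M^{1/4}$ in absolute value. For other draws, set the target equal to the source.

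We will check that typical rows are valid, are within $o(R)\le d$ of the source in TV, and have $\chi^2$-divergence $o(1/n)$ from it. Up to $o(1)$ in total variation, we may then work in an \emph{ideal experiment}. There the samples come from the source, and so count as private randomness. The answers follow the affine formulas whether or not the draw is typical.

\head{Shared moments.}
Let $N=K=100m$ and use $K$ actions. Set $\rho=R/(16K^2)$, $\sigma=u_0/M$ and $\delta=u_0/M^2$. Draw $a^*$ uniformly, and let
\[
x_i^a=\rho\bigl(i-a-\tfrac12\bigr)+\sigma g_i^a,\qquad \nu^a=-\sum_{i>a}x_i^a+\delta\one\{a=a^*\}.
\]
The source has $g=0$ and $\delta=0$. In a typical draw, masses of at least $\rho$ change by $O(u_0M^{-3/4})$. As $u_0\le R$ and $nu_0^2=R$, the required checks hold. Also $x_i^a>0$ exactly when $i>a$, so the score is $\delta\one\{a=a^*\}$.

Compare with the experiment in which $\delta=0$, whose transcript is independent of $a^*$. Let $E$ be the span of the coefficients of $x$ in the $m$ queries. Except with probability $(8m+1)/K\le0.09$, Lemma~\ref{lem:lin} gives $h\in E^\perp$ with
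\[
\sum_{i>a^*}h_i=-\delta/\sigma,\qquad |h|\le5/M.
\]
Shifting $g^{a^*}$ by $h$ has the same effect on every answer as restoring $\delta$. Apply Lemma~\ref{lem:shift} conditionally on $a^*$ and the other rows. It gives
\[
\E\,\widehat\pi(a^*\mid o)\le1/K+0.09+o(1).
\]
For a large fixed $M$, inequality \eqref{eq:score} yields $\cG_{\rm shared}\ge c_mHLu_0$.

\head{Pair-specific moments: the prior.}
One action is known, with $x=0$ and $\nu=0$. We construct a second action whose score is $\pm\delta$. Let $k=m-1$, $K=500m^2$ and $N=K^k$. Index the coordinates by words $w\in\{1,\dots,K\}^k$ in lexicographic order. Set
\[
\rho_j=\frac{u_{j-1}}{M^{2j-1}}\quad(1\le j\le m),\qquad \sigma_j=\frac{u_j}{M^{2j}}\quad(1\le j\le k),\qquad \delta=\frac{\rho_m}{M^2}.
\]
These scales satisfy
\begin{equation}\label{eq:scales}
\sigma_j\le\rho_j/M,\qquad \rho_{j+1}=\sigma_j/M,\qquad n\sigma_j^2/\rho_j\le M^{-3},\qquad n\rho_1^2/R=M^{-2}.
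\end{equation}
Take one Gaussian for each nonempty prefix of a word, and one more, $g'$. Draw a word $w^*$, a branch $\beta\in\{0,1\}$ and a sign $\zeta\in\{\pm1\}$ uniformly. Define
\begin{gather*}
y_j(w)=\rho_jw_j+\sigma_jg_{w_1\dots w_j},\qquad y=\sum_{j\le k}y_j,\qquad \xi=\rho_m(2\beta-1+g'/M),\\
x_w=y(w)-y(w^*)+\xi,\qquad \nu=-\sum_{w>w^*}x_w-\beta\xi+\zeta\delta.
\end{gather*}
The source row has $x_w=\sum_{j\le k}\rho_jw_j$ and $\nu=0$.

Suppose consecutive words first differ at position $j$. The corresponding source mass is at least $\rho_j/2$, and a typical draw changes it by $O(\sigma_jM^{1/4})$. The three outer masses change by $O(\rho_1)$. Thus \eqref{eq:scales} gives the required checks. In a typical draw, $x_w$ is positive for $w>w^*$ and negative for $w<w^*$, while $x_{w^*}^+=\beta\xi$. The score is therefore $\zeta\delta$.

Write $x=y-t\one$. Then $(t,\nu)=\omega_1+\dots+\omega_m$, where
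\[
\omega_j=\Bigl(y_j(w^*),\ -\sum_{w>w^*}[y_j(w)-y_j(w^*)]\Bigr)\quad(j\le k),
\]
\[
\omega_m=-\xi\,v_\beta+(0,\zeta\delta),\qquad v_\beta=\bigl(1,\ \#\{w:w>w^*\}+\beta\bigr).
\]
For $j\le k$, the vector $\omega_j$ depends only on $w_1^*,\dots,w_j^*$ and the Gaussians with prefixes of length $j$. Up to a known constant, the $i$th answer is
\[
\langle\varphi_i,y\rangle+\langle\varphi_i',\omega_1+\dots+\omega_m\rangle,
\]
with coefficients determined by earlier answers. Let $\mathsf E_j$ be the experiment in which this sum stops at $\omega_j$. Thus $\mathsf E_m$ is the ideal experiment.

\head{Each answer resolves at most one scale.}
For $0\le j\le k$, consider the joint law of $(w^*,\beta,\zeta)$ and the first $j$ answers. Let $\epsilon_j$ be the largest TV distance between this law in $\mathsf E_j$ and in $\mathsf E_l$, over $l\ge j$. Clearly $\epsilon_0=0$.

For $j\ge1$, let \emph{block} $j$ consist of the $K$ Gaussians whose prefixes extend $w_1^*\dots w_{j-1}^*$ by one letter. Let $E_j\subseteq\mathbb R^K$ be spanned by the gradients of $\langle\varphi_i,y\rangle$, $i\le j$, with respect to this block. Let $\mathcal A_j$ be the event that $w_j^*$ is not exceptional for $E_j$.

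The subspace $E_j$ is determined by $w_1^*,\dots,w_{j-1}^*$ and the first $j-1$ answers. In $\mathsf E_{j-1}$ these are independent of $w_j^*$. Hence
\begin{equation}\label{eq:A}
\mathbb P_{\mathsf E_j}(\mathcal A_j^c)\le\epsilon_{j-1}+(8m+1)/K.
\end{equation}
With $i_*=w_j^*$, shifting block $j$ by $h$ changes $\omega_j$ by
\[
\sigma_j\Bigl(h_{i_*},\ N'h_{i_*}-K^{k-j}\sum_{l>i_*}h_l\Bigr),
\]
where $N'\le N$ counts the words whose prefix of length $j$ exceeds that of $w^*$. On $\mathcal A_j$, Lemma~\ref{lem:lin} therefore gives a linear map $T_j:\mathbb R^2\to E_j^\perp$ of norm $O(1/\sigma_j)$ such that the shift $T_jv$ changes $\omega_j$ by $v$.

Condition on everything except block $j$, and take $v=\omega_{j+1}+\dots+\omega_l$. This vector is now fixed. It is $O(\rho_{j+1})$ when the other Gaussians are typical, so $|T_jv|=O(1/M)$. The shift $T_jv$ reproduces the difference between $\mathsf E_l$ and $\mathsf E_j$ in the first $j$ answers. Lemma~\ref{lem:shift} and \eqref{eq:A} give
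\[
\epsilon_j\le\epsilon_{j-1}+(8m+1)/K+o(1).
\]
For large $M$, both $\epsilon_k$ and $\mathbb P_{\mathsf E_k}(\mathcal A_k^c)$ are thus at most $0.02$. When $k=0$, we take $\mathcal A_0$ to be the sure event.

\head{The last answer does not resolve the sign.}
Changing $\zeta$ adds $\pm(0,2\delta)$ to $(t,\nu)$. We reproduce this change in all $m$ answers by a small Gaussian shift. For a scalar $s$, put
\[
v=(0,2\delta)+s\,v_\beta.
\]
Suppose $k\ge1$ and $\mathcal A_k$ holds. Shift $g'$ by $Ms/\rho_m$ and block $k$ by $T_kv$. Then $(t,\nu)$ changes by $(0,2\delta)$, and $\langle\varphi_i,y\rangle$ is unchanged for $i\le k$. The quantity $\langle\varphi_m,y\rangle$ changes by $\Psi(v)$, for a linear form $\Psi$ determined by $w^*$ and the first $k$ answers. The shift has the required effect if $\Psi(v)=0$. When $k=0$, shift only $g'$; the same condition applies with $\Psi=\langle\varphi_1',\cdot\rangle$.

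Since $v_1-v_0=(0,1)$, at least one branch satisfies
\[
|\Psi(v_\beta)|\ge|\Psi(0,1)|/2.
\]
For that branch, $\Psi(v)=0$ has a solution with $|s|\le4\delta$, and the whole shift has norm $O(1/M)$. In $\mathsf E_k$, the branch is uniform and independent of $w^*$ and the answers. So $\mathcal A_k$ and this inequality hold together with probability at least $0.48$ in $\mathsf E_k$, and at least $0.46$ in $\mathsf E_m$.

The last bound also holds conditionally on at least one value of $\zeta$. Use that value as experiment $0$ in Lemma~\ref{lem:shift}, conditioning on $w^*$, $\beta$ and all Gaussians outside block $k$ and $g'$. The transcript laws for $\zeta=1$ and $\zeta=-1$ are then within $0.54+o(1)$ in total variation. Every learner therefore puts expected mass at least $0.23-o(1)$ on the worse action.

Fixing $M$ large in terms of $m$ and applying \eqref{eq:score} gives $\cG_{\rm pair}\ge c_mHLu_{m-1}$.\qed

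\end{document}
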